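# Promising the Whole Delivery-Time Curve: Exact Losses in Two Online Shipping Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cainiao's consolidation system estimates delivery times by the hour but constrains the on-time rate at only a few deadlines. We ask what it costs to constrain the whole curve for $N$ independent and identically distributed (i.i.d.) consumers whose shipping decisions are final when made. We give two exact answers. (1) Suppose each parcel has a fast option and a cheaper slow option with a known delivery time, that this time and the saving have a smooth positive joint density, and that every deadline binds with a positive multiplier density. If the deadlines are spaced $o(N^{-1/3})$ apart, the optimal regret against the offline optimum is $(0.8595\ldots+o(1))\,\mathcal J N^{1/3}$. Here $\mathcal J$ is an explicit integral, and the universal constant involves the first zero of the Airy function. This value can be approached without knowing the density and without violating a target. (2) For arbitrary finite menus and targets that are feasible in expectation, the minimax loss against the fluid optimum, with a linear penalty on the largest violation, is exactly the penalty rate times an expected Kolmogorov–Smirnov statistic. It is $O(\sqrt N)$ for any finite number of deadlines.

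**Keywords:** shipment consolidation • online optimization • stochastic dominance • Airy function

## Introduction

Chen et al. (2024) describe how Cainiao groups parcels and selects shipping methods in real time. Its objective is the total saving, subject to on-time delivery (OTD) targets: for each deadline $l$ in a set $\mathcal L$, a fraction $\beta_l$ of the parcels should arrive by time $l$. Their example has deadlines of 10, 20, and 30 days, although their statistical module produces hourly distributions.

Three targets do not distinguish a parcel delivered on day 11 from one delivered on day 20. A manager might therefore prefer to promise the entire curve $l\mapsto\beta_l$. The existing guarantee does not cover this promise, because it grows linearly with $|\mathcal L|$ at the prescribed step size. We ask how much an online decision maker must lose when every deadline is constrained.

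Consider a version of the two-method example of Chen et al. The fast method meets all the deadlines of interest. The slow method saves an amount $v$ and delivers at a time $X$, which varies with how long the parcel has already waited. After rescaling, let $(X,v)$ be uniform on $[0,1]^2$, and allow a fraction $(1-l)(2-l)/4$ of the parcels to arrive after each time $l\in[0,1]$. If fluctuations are ignored, the best gain is $35N/96$. Table 1 shows the corrections that follow from Theorem 1.

**Table 1.** Expected Gains in the Uniform Example (Coefficients Rounded)

| Decision maker | Expected gain, up to $o(N^{1/3})$ |
|---|---|
| Offline | $35N/96-0.392\,N^{1/3}$ |
| Best online | $35N/96-0.729\,N^{1/3}$ |

The ratio of the two corrections, $1.862\ldots$, is the same for every density and target curve covered by the theorem.

Our contributions are as follows:

- In the two-method model, we determine the optimal regret of each regular instance, including its leading constant. The lower bound holds for policies that know the distribution. The matching policies learn it.
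- For general consolidation menus, we determine the exact worst-case loss against the fluid benchmark for every horizon and finite set of targets. This removes the $\sqrt{\log|\mathcal L|}$ factor from the best general bounds when the constraints are OTD targets.

The *Related Literature* section places these results in context. The *Solution Approach* section gives the models and algorithms, and the *Results* section states the theorems. The appendices contain the proofs.

## Related Literature

### Online Linear Programming

With $m$ general constraints, entropic dual methods have losses of order $\sqrt{N\log m}$ (Agrawal and Devanur 2015, Balseiro et al. 2023). For a fixed number of constraints and regular continuous rewards, the optimal regret is logarithmic (Lueker 1998, Bray 2024). Li and Ye (2022) ask how the regret in this setting depends on $m$. Later work treats degeneracy and irregular distributions (Besbes et al. 2022, Chen and Wang 2025, Zhang 2026) and obtains constant regret for finitely many request types (Li and Zhang 2026).

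Our problem differs in two ways. (1) Its constraints become dense and form a stochastic dominance constraint, of the kind studied offline by Dentcheva and Ruszczyński (2003). Polynomial regret then arises even though the density is smooth and positive. (2) We determine constants as well as orders. Our worst-case argument adapts the hybrid method of Devanur et al. (2019), which evaluates a decision as if an ideal policy will handle all later requests.

### Logarithmic Transforms and Brownian Constants

A logarithmic transform linearizes certain control problems, including pricing with exponential demand (Gallego and van Ryzin 1994) and control with relative-entropy costs (Todorov 2007). The first Airy zero governs a random path that is pulled toward a wall by an area penalty (Ferrari and Spohn 2005). Mallein (2015) proves random-walk estimates close to our Proposition A.3. Our offline calculation uses the localization method of cube-root statistics (Groeneboom 1989, Kim and Pollard 1990).

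These tools are established. The new step is to show that the allocation problem, which is not itself linearizable, splits to leading order into linearizable problems on short intervals of deadlines.

## Solution Approach

Consumers $t=1,\dots,N$ present i.i.d. menus. An option is a partition of the consumer's parcels with a shipping method for each group. It has a gain $v$, a parcel count $n$ normalized to lie in $[0,1]$, and a nondecreasing OTD curve $r_l$ averaged over its parcels. Its *deficit* is the vector $a(l)=n(\beta_l-r_l)$. If $D$ is the sum of the chosen deficits, the constraints in Problem (1) of Chen et al. (2024) say that $D(l)\le0$ on $\mathcal L$.

Put $B(l)=1-\beta_l$ and $\operatorname{viol}(D)=\sup_{l\in\mathcal L}D(l)^+$. Let $Q^*$ be the offline optimum. The horizon and targets are known. We do not model the revision of decisions.

### Two-Method Module

**Assumption 1.**

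(a) Each consumer has one parcel and two options. The fast option gains $0$ and meets every deadline. The slow option gains $v$ and delivers at time $X$. Both numbers are observed before the decision.

(b) The pair $(X,v)$ has a positive $C^2$ density $f$ on $[0,1]^2$. Write $H(x,\theta)=\int_\theta^1f(x,v)\,dv$.

(c) There is a $C^1$ function $c:[0,1]\to(0,1)$ with $c'>0$ such that $B(l)=\int_l^1p(x)\,dx$, where $p(x)=H(x,c(x))$.

(d) The set $\mathcal L\subseteq[0,1]$ contains $0$ and $1$, and its gaps are $o(N^{-1/3})$. The case $\mathcal L=[0,1]$ is allowed.

Part (c) says that shipping slowly exactly when $v>c(X)$ meets every target in expectation, and that later delivery carries a strictly higher price. The policy knows $B$ on $[0,1]$, and hence $p$. Define

$$
g(x)=f(x,c(x)),\qquad V^*=\mathbb E[v\mathbf 1\{v>c(X)\}],\qquad
\mathcal J=\int_0^1\Big(\frac{c'(x)^2p(x)^2}{g(x)}\Big)^{1/3}dx .
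$$

Divide $[0,1]$ into $k$ equal blocks. For a block $I=[l_0,l_1]$ and a set $A$ of slow parcels, put $P=\int_Ip$ and

$$
D_I(l)=\#\{t\in A:l<X_t\le l_1\}-N\int_l^{l_1}p,\qquad l\in I.
$$

For a weight $w>0$, define

$$
G_I=w\int_I\big(\sup_ID_I-D_I\big)\,p\,dl,\qquad R_I=\sup_ID_I+|D_I(l_0)|.
$$

The first quantity measures unused allowance within the block. The second measures the block's effect on feasibility and on other blocks.

In the *reference process*, each period independently produces a point of $I$ with density $p$, or nothing with probability $1-P$. For $\lambda>0$ and a functional $Y$ of the point set, let

$$
U_t(A)=-\frac1\lambda\log\mathbb E\exp\big(-\lambda Y(A\cup\text{reference points of periods }t+1,\dots,N)\big),
$$

$$
q_t(x)=p(x)\exp\big(-\lambda[U_t(A\cup\{x\})-U_{t-1}(A)]\big). \tag{1}
$$

**Algorithm 1** (Block Policy with Parameter $k$)

1. Ship the first $\lceil N^{1/4}\rceil$ parcels fast. Use their data to estimate $\lambda_I=g(l_0)/p(l_0)$ and $w_I=(c(l_1)-c(l_0))/P$ for each block. Restart the clock, let $N$ denote the remaining horizon, and set $A=\emptyset$.
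2. In period $t$, take the $t$ most recent observations. Let $\hat H_t(x,\theta)$ count those with $v>\theta$ and with $X$ in the window $[x-t^{-1/4},x+t^{-1/4}]\cap[0,1]$, divided by $t$ times the window's length.
3. In the block containing $X_t$, compute (1) for $Y=G_I+R_I/k$, using the estimated parameters.
4. Add $t$ to $A$ if $v_t>\theta_t(X_t)$, where $\theta_t(x)=\inf\{\theta\in[0,1]:\hat H_t(x,\theta)\le q_t(x)\}$.
5. Ship the parcel slowly if it was added to $A$ and the parcels actually shipped slowly still satisfy every target. Otherwise, ship it fast.

In Line 1, we estimate $f$ by a histogram with cells of side about $N^{-1/32}$ and solve $H(l,c(l))=p(l)$ with that estimate. Undefined or nonpositive parameter estimates are replaced by $1$. By Hoeffding's inequality, the errors exceed any fixed tolerance with probability $o(1/N)$.

### General Module

Now let $\mathcal L$ be finite, let $\beta$ be nondecreasing, and allow arbitrary finite menus. Fix a penalty rate $\Lambda>0$. Let $Z,Z_1,\dots,Z_N$ be i.i.d. on $\mathcal L\cup\{\infty\}$ with $\Pr(Z\le l)=\beta_l$. Define

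$$
u_x(l)=\mathbf 1\{x>l\}-B(l),\qquad
\Psi_t(D)=\Lambda\,\mathbb E\operatorname{viol}\Big(D+\sum_{s>t}u_{Z_s}\Big).
$$

**Algorithm 2** (Marginal Violation Prices)

1. Given the current deficit $D_{t-1}$, set $c_t(x)=\Psi_t(D_{t-1}+u_x)$.
2. Choose an option that maximizes $v-n\,[\mathbb Ec_t(X)-\mathbb Ec_t(Z)]$, where $X$ has that option's OTD curve as its distribution function.

## Results

Let $-a_1$ be the first zero of the Airy function $\operatorname{Ai}$, and let $W$ be a two-sided standard Brownian motion. Put

$$
\mathfrak a=2^{-1/3}a_1=1.85575\ldots,\qquad
\mathfrak m=\mathbb E\max_{s\in\mathbb R}\big(W(s)-s^2/2\big)=0.99619\ldots.
$$

The numerical value of $\mathfrak m$ is from Janson et al. (2010).

**Theorem 1.** *Under Assumption 1, the following hold as $N\to\infty$.*

*(i) $\mathbb EQ^*=NV^*-(\mathfrak m+o(1))\mathcal JN^{1/3}$.*

*(ii) Every online policy that always meets the targets, even one that knows $f$, has expected gain at most $NV^*-(\mathfrak a-o(1))\mathcal JN^{1/3}$.*

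*(iii) Algorithm 1 always meets the targets. For each sufficiently large $k$, its expected gain is at least $NV^*-(\mathfrak a+\varepsilon_k+o(1))\mathcal JN^{1/3}$, where $\varepsilon_k\to0$ as $k\to\infty$.*

*In particular, the optimal regret is $(\mathfrak a-\mathfrak m+o(1))\mathcal JN^{1/3}$.*

Allowing violations at a penalty rate of at least one does not change (ii). Indeed, Proposition A.1 converts any policy into a feasible one at a cost of at most $\operatorname{viol}(D)+1$. The lower bound therefore also applies to the sum of the optimality gap and violation of any dual algorithm.

**Theorem 2.** *Let $\mathcal L$ be finite, and let the menus be finite with bounded gains. Suppose some randomized rule for selecting from a menu has nonpositive expected deficit, and let $\Phi^*$ be the supremum of the expected gains of such rules. Then*

$$
\inf_{\text{policies}}\ \sup_{\text{such distributions}}\ 
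\mathbb E\big[N\Phi^*-\text{gain}+\Lambda\operatorname{viol}(D)\big]=\Lambda\kappa_N,
$$

*where*

$$
\kappa_N=\mathbb E\max_{l\in\mathcal L}\big(N\beta_l-\#\{t:Z_t\le l\}\big)^+\le\sqrt{\pi N/2}.
$$

*Algorithm 2 attains the infimum.*

When the offline problem is always feasible, $\mathbb EQ^*\le N\Phi^*$, so the upper bound also holds against $Q^*$. The equality is specific to the fluid benchmark.

## Conclusion

In the worst case, adding deadlines does not increase the $\sqrt N$ order of the loss. In the regular two-method model, a dense set of deadlines makes the optimal regret a universal constant times $\mathcal JN^{1/3}$, and learning the distribution adds nothing to that leading term.

We have not determined the constant for general consolidation menus, for delivery times that remain random after the decision, or for gaps of order exactly $N^{-1/3}$. Both algorithms evaluate explicit expectations, and we have not studied how to compute these at Cainiao's scale.

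## Appendix A. Proof of Theorem 1

We first express the online loss through the deficit process and evaluate a reference control problem on one block. We then prove the two online bounds and compute the offline value.

Constants $C$ may depend on the instance. The symbol $o_k(1)$ denotes a quantity that tends to zero as $k\to\infty$, uniformly over blocks, periods, and policies. We always let $N\to\infty$ before $k\to\infty$.

### A.1. Problem Reformulation

For a set $A$ of parcels, write $D(l)=\#\{t\in A:X_t>l\}-NB(l)$ for all $l\in[0,1]$.

**Proposition A.1.** *(a) The feasible sets form a matroid. The rank of $A$ is $|A|-\delta$, where $\operatorname{viol}(D)\le\delta\le\operatorname{viol}(D)+1$. Consequently, scanning $A$ in any order and retaining each parcel that fits discards exactly $\delta$ parcels.*

*(b) With $\rho_t=(v_t-c(X_t))^+-(v_t-c(X_t))\mathbf 1\{t\in A\}$,*

$$
NV^*-\mathbb E\sum_{t\in A}v_t
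=\mathbb E\Big[\sum_t\rho_t-c(0)D(0)-\int_0^1Dc'\,dl\Big]. \tag{A.1}
$$

**Proof.** Upper bounds on nested sets define a laminar matroid. Let $\delta$ be the largest excess of a count over its capacity $\lfloor NB(l)\rfloor$. At least $\delta$ parcels must be removed, and removing the $\delta$ latest suffices. This proves (a).

For (b), use $V^*=\mathbb E(v-c(X))^++\int cp$ and $c(x)=c(0)+\int_0^1\mathbf 1\{x>l\}c'(l)\,dl$. ∎

### A.2. The Reference Problem

Fix a block $I$ and $\lambda>0$. Write $F(Y)=U_0(\emptyset)$ and $e_t(x)=U_t(A\cup\{x\})-U_t(A)$. Conditioning on period $t$ of the reference process gives

$$
U_{t-1}(A)-U_t(A)=-\frac1\lambda\log\Big(1+\int_Ip\,(e^{-\lambda e_t}-1)\Big). \tag{A.2}
$$

If adding a point changes $Y$ by at most $\epsilon$, then $|e_t|\le\epsilon$ and $e^{-2\lambda\epsilon}\le q_t/p\le e^{2\lambda\epsilon}$.

We regard a density on $I$ as a probability law on $I\cup\{\text{nothing}\}$, and write $\operatorname{kl}$ for relative entropy between such laws.

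**Proposition A.2.** *If a policy adds a point of $I$ in period $t$ with conditional density $\hat q_t$, then*

$$
\frac1\lambda\mathbb E\sum_t\operatorname{kl}(\hat q_t\|p)+\mathbb EY
=F(Y)+\frac1\lambda\mathbb E\sum_t\operatorname{kl}(\hat q_t\|q_t).
$$

**Proof.** By (1) and (A.2), the log-likelihood ratio of $q_t$ to $p$ at the realized outcome is $-\lambda[U_t(A_t)-U_{t-1}(A_{t-1})]$. This includes the outcome "nothing." Take expectations and sum over $t$, using $U_N=Y$. ∎

For a positive continuous function $w$ on $I$, define

$$
G^{\mathcal L}_w=\int_I\Big(\sup_{\mathcal L\cap I}D_I-D_I\Big)\,w\,p\,dl .
$$

**Proposition A.3.** *Under Assumption 1(d),*

$$
\liminf N^{-1/3}F(G_w^{\mathcal L})\ge\mathfrak a\lambda^{-1/3}(\min w)^{2/3}P. \tag{A.3}
$$

*For constant $w$ and every fixed $\alpha\ge0$,*

$$
\lim N^{-1/3}F(G_I+\alpha R_I)=\mathfrak a\lambda^{-1/3}w^{2/3}P. \tag{A.4}
$$

**Proof.** *Brownian estimates.* The operator $\mathcal A=-\frac12\frac{d^2}{dx^2}+x$ on $(0,\infty)$, with a Dirichlet boundary condition, has discrete spectrum. Its lowest eigenvalue is $\mathfrak a$. This eigenvalue is simple and has the positive eigenfunction $\operatorname{Ai}(2^{1/3}x-a_1)$. The Feynman–Kac formula gives

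$$
(e^{-T\mathcal A}h)(x)=\mathbb E\Big[e^{-\int_0^T(x+W)}h(x+W(T));\ x+W>0\text{ on }[0,T]\Big].
$$

Let $z(T)=\mathbb E\exp\big(-\int_0^T(W-\min_{[0,T]}W)\big)$. Taking $h=1$ and integrating over $x>0$ gives $z(T)=T\langle1,e^{-T\mathcal A}1\rangle$. Since $(e^{-\mathcal A}1)(x)\le Ce^{-x}$ belongs to $L^2$, for $T\ge2$ we obtain

$$
z(T)\le CTe^{-\mathfrak aT}. \tag{A.5}
$$

For $\eta>0$, let $E=[\eta/2,3\eta/2]$. The spectral gap and the boundedness of $e^{-\mathcal A}:L^2\to L^\infty$ show that $e^{\mathfrak aT}e^{-T\mathcal A}\mathbf 1_E$ converges uniformly to a positive multiple of the first eigenfunction. Hence, for some $\gamma_\eta>0$ and all large $T$,

$$
\inf_E e^{-T\mathcal A}\mathbf 1_E\ge\gamma_\eta e^{-\mathfrak aT}. \tag{A.6}
$$

*Poissonization and scaling.* Replace the binomial number of reference points by a Poisson number with mean $NP$. At a count $j$, the likelihood ratio of the original process to the new one is

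$$
\frac{\Pr(\operatorname{Poi}(N(1-P))=N-j)}{\Pr(\operatorname{Poi}(N)=N)}.
$$

By Stirling's formula, this is at most $C\sqrt N$ for all $j$. It is bounded below by a positive constant when $|j-NP|\le\sqrt N$.

In the variable $s=N\int_l^{l_1}p$, the process $D_I$ is now a compensated unit-rate Poisson process $S$. Put $b=(N/(\lambda\min w))^{1/3}$ and $S_N(u)=S(b^2u)/b$. The rescaled block has length

$$
T_N=(\lambda\min w)^{2/3}PN^{1/3},
$$

and the rescaled deadlines have gaps $o(1)$. Fix a large $T$, and divide $[0,T_N]$ into $\lfloor T_N/T\rfloor$ equal pieces. Their common length tends to $T$.

*Lower bound.* For a piece $K$, let $\omega_K$ be the modulus of continuity of $S_N$ on $K$ at the scale of the largest rescaled gap. Then

$$
\lambda G_w^{\mathcal L}\ge\sum_K\Big[\int_K\big(\sup_KS_N-S_N\big)\,du-CT\omega_K\Big].
$$

The summands are i.i.d. By Donsker's theorem, $\omega_K\to0$ in probability. Doob's inequality bounds every fixed exponential moment of the oscillation of $S_N$ on $K$, uniformly in $N$. Thus the expectation of the exponential of minus one summand tends to $z(T)$.

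The Poissonization factor contributes only $O(\log N)$ to $F$. Therefore,

$$
\liminf\frac{\lambda F(G_w^{\mathcal L})}{T_N}\ge-\frac{\log z(T)}T .
$$

Letting $T\to\infty$ in (A.5) proves (A.3). Taking $\mathcal L=[0,1]$ and using $R_I\ge0$ gives the lower bound in (A.4).

*Upper bound.* Let $w$ be constant. Restrict to the event that $\eta-S_N$ stays positive and belongs to $E$ at the end of every piece. On this event,

$$
\lambda G_I\le\int_0^{T_N}(\eta-S_N)\,du,\qquad R_I\le3\eta b/2,
$$

and the likelihood ratio is bounded below.

Apply the Markov property at the ends of the pieces. By Donsker's theorem, the expected weight of one piece converges to $(e^{-T\mathcal A}\mathbf 1_E)(x)$. The convergence is uniform over starting points $x\in E$, because it holds along every convergent sequence of starting points and the limit is continuous. Formula (A.6) now gives

$$
\lambda F(G_I+\alpha R_I)\le\Big(\mathfrak a-\frac{\log\gamma_\eta}T+o(1)\Big)T_N+\tfrac32\lambda\alpha\eta b .
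$$

Divide by $N^{1/3}$, and let $N\to\infty$, then $T\to\infty$, then $\eta\to0$. ∎

### A.3. Lower Bound for Online Policies

**Proof of Theorem 1(ii).** On a block, $D=D_I+D(l_1)$. Feasibility gives $D(l_1)\le-\sup_{\mathcal L\cap I}D_I$, and therefore

$$
-\int_IDc'\,dl\ge G^{\mathcal L}_w,\qquad w=c'/p.
$$

Also $D(0)\le0$. By (A.1), the loss relative to $NV^*$ is at least

$$
\sum_I\mathbb E\Big[\sum_t\rho_t\mathbf 1\{X_t\in I\}+G^{\mathcal L}_w\Big]. \tag{A.7}
$$

Fix $\tau>0$. In each block, take $\lambda=(1+\tau)g(l_0)/p(l_0)$ and $Y=G^{\mathcal L}_w$. Adding a point changes $Y$ by at most $\int_Ic'$, so $|e_t|\le C/k$.

Whatever decision is made on a parcel in $I$,

$$
\rho_t+e_t(X_t)\mathbf 1\{t\in A\}\ge(v_t-c(X_t))^+-(v_t-c(X_t)-e_t(X_t))^+ .
$$

Given the past, the expectation of the right-hand side on $\{X_t\in I\}$ is

$$
\int_I\int_0^{e_t(x)}H(x,c(x)+s)\,ds\,dx
=\int_Ipe_t-\frac{1+o_k(1)}2\int_Ige_t^2. \tag{A.8}
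$$

Next, expand (A.2). The square of the integral inside its logarithm is at most $CP\int_Ipe_t^2$, and $P=O(1/k)$. Hence

$$
U_{t-1}(A)-U_t(A)=\int_Ipe_t-\frac{1+o_k(1)}2\int_I\lambda pe_t^2. \tag{A.9}
$$

For large $k$, our choice of $\lambda$ makes (A.8) at least (A.9). Thus

$$
\sum_{s\le t}\rho_s\mathbf 1\{X_s\in I\}+U_t(A_t)
$$

is a submartingale, and the term of (A.7) for block $I$ is at least $F(G_w^{\mathcal L})$. This bound does not depend on the policy.

Apply (A.3) and sum over the blocks. As $k\to\infty$, the resulting coefficients of $N^{1/3}$ converge to

$$
\mathfrak a(1+\tau)^{-1/3}\int_0^1(g/p)^{-1/3}(c'/p)^{2/3}p\,dx=\mathfrak a(1+\tau)^{-1/3}\mathcal J.
$$

Let $\tau\to0$. ∎

### A.4. Loss of Algorithm 1

We use one standard maximal inequality. Among $n$ i.i.d. observations, count those in a set of probability $\pi$, in increasing or decreasing order of one coordinate. The supremum of the absolute centered count has second moment at most $Cn\pi$. This follows from symmetrization and Doob's inequality.

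**Proof of Theorem 1(iii).** Line 5 ensures feasibility, and Line 1 costs $O(N^{1/4})$. We first suppose that the estimates equal $\lambda_I$ and $w_I$, and remove this simplification at the end.

*Accuracy of the thresholds.* Adding a point changes $G_I+R_I/k$ by $O(1/k)$. Hence $q_t/p=1+O(1/k)$, and $0<q_t(x)<H(x,0)$ for large $k$.

The actual conditional density of points added to $A$ is $\hat q_t(x)=H(x,\theta_t(x))$. The definition of $\theta_t$ and the continuity of $H$ give

$$
|\hat q_t(x)-q_t(x)|\le\epsilon_t(x):=\sup_\theta|\hat H_t(x,\theta)-H(x,\theta)|.
$$

Put $h=t^{-1/4}$. By the maximal inequality, the stochastic error of $\hat H_t$ has second moment $O(1/(th))$. Its bias is $O(h^2)$, except within $h$ of the endpoints, where it is $O(h)$. Consequently,

$$
\sum_t\mathbb E\int_0^1\epsilon_t^2\,dx\le C\sum_tt^{-3/4}=O(N^{1/4}). \tag{A.10}
$$

Both $q_t$ and its probability of "nothing" are bounded away from zero. Bounding relative entropy by the chi-square divergence gives $\operatorname{kl}(\hat q_t\|q_t)\le C\int_I\epsilon_t^2$.

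*Control of each block.* Let $K_I=\lambda_I^{-1}\mathbb E\sum_t\operatorname{kl}(\hat q_t\|p)$. Apply Proposition A.2 first with $Y=G_I+R_I/k$ and then with $Y=G_I$:

$$
K_I+\mathbb EG_I+\mathbb ER_I/k=F(G_I+R_I/k)+O(N^{1/4}),
\qquad K_I+\mathbb EG_I\ge F(G_I).
$$

By (A.4), the two values of $F$ differ by $o(N^{1/3})$. For fixed $k$, it follows that

$$
\mathbb ER_I=o(N^{1/3}),\qquad
K_I+\mathbb EG_I\le\big(\mathfrak a\lambda_I^{-1/3}w_I^{2/3}P+o(1)\big)N^{1/3}. \tag{A.11}
$$

*The cost of changing thresholds.* The conditional expectation of $\rho_t$ is the integral over $x$ of

$$
\int_{c(x)}^{\theta_t(x)}(v-c(x))f(x,v)\,dv.
$$

If $\epsilon_t(x)\le1/k$, then $\hat q_t/p=1+O(1/k)$. Taylor expansion shows that this quantity equals

$$
(1+o_k(1))\frac{(\hat q_t-p)^2}{2g}
=\frac{1+o_k(1)}{\lambda_I}\Big(\hat q_t\log\frac{\hat q_t}p-\hat q_t+p\Big).
$$

Otherwise, it is at most $C\le Ck^2\epsilon_t(x)^2$. The expression in parentheses is nonnegative, and its integral over $I$ is at most $\operatorname{kl}(\hat q_t\|p)$. By (A.10), for fixed $k$,

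$$
\mathbb E\sum_t\rho_t\le(1+o_k(1))\sum_IK_I+O(N^{1/4}). \tag{A.12}
$$

*Combining the blocks.* Put $R=\sum_IR_I$. Then $\sup D\le R$, and $|D|\le R$ at every block endpoint. Moreover, $\sup_ID_I\ge0$, $c'=(1+o_k(1))w_Ip$ on $I$, and $c(1)<1$. Therefore,

$$
-c(0)D(0)-\int_0^1Dc'\,dl\le(1+o_k(1))\sum_IG_I+R.
$$

By Proposition A.1(a), Line 5 loses at most $R+1$ more. Substitute these bounds, (A.11), and (A.12) into (A.1). The loss is at most

$$
(1+o_k(1))\,\mathfrak a\sum_I\lambda_I^{-1/3}w_I^{2/3}P\,N^{1/3}+o(N^{1/3}),
$$

and the sum tends to $\mathcal J$ as $k\to\infty$.

*Estimated parameters.* The value $F$ is monotone in each of $\lambda$ and $w$, and the limit in (A.4) is continuous. Thus (A.4) holds locally uniformly in these parameters.

Condition on the data of Line 1. For fixed $k$, if all estimates are within $\tau$ of their targets, the preceding bound changes by at most $O(\tau)N^{1/3}$. The error terms are still bounded by (A.10) after averaging over those data. The complementary event has probability $o(1/N)$ and costs at most $N$. Let $\tau\to0$. ∎

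### A.5. The Offline Optimum

**Proof of Theorem 1(i).** Let $D_y$ be the deficit of the set $\{t:v_t>y\}$. The matroid greedy algorithm shows that $Q^*$ is the integral over $y\in[0,1]$ of the rank of this set. By Proposition A.1(a),

$$
Q^*=\sum_tv_t-\int_0^1\sup_{\mathcal L}D_y\,dy+O(1).
$$

We have $\mathbb ED_y(l)=Nh_y(l)$, where $h_y(l)=\int_l^1(H(x,y)-p(x))\,dx$. This function is maximized at $l_y=c^{-1}(y)$, where we set $l_y=0$ for $y<c(0)$ and $l_y=1$ for $y>c(1)$. Fubini's theorem gives $\int_0^1h_y(l_y)\,dy=\mathbb Ev-V^*$. Hence

$$
NV^*-\mathbb EQ^*=\int_0^1\mathbb EM_N(y)\,dy+O(1),\qquad
M_N(y)=\sup_{l\in\mathcal L}\big[D_y(l)-D_y(l_y)\big]. \tag{A.13}
$$

*Localization.* Because $f$ and $c'$ are bounded below, there is a $\gamma>0$ such that

$$
h_y(l_y)-h_y(l)\ge\gamma(l-l_y)^2\qquad\text{for all }y,l.
$$

Let $\xi(r)$ be the supremum of the absolute centered increment of $D_y$ from $l_y$ over $|l-l_y|\le r$. The maximal inequality gives $\mathbb E\xi(r)^2\le CNr$. On the shell $r/2<|l-l_y|\le r$, the expected positive part of the supremum in (A.13) is therefore at most

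$$
\mathbb E\big(\xi(r)-\gamma Nr^2/4\big)^+\le\frac{\mathbb E\xi(r)^2}{\gamma Nr^2}\le\frac Cr.
$$

Summing over dyadic shells, the region $|l-l_y|>TN^{-1/3}$ contributes at most $CN^{1/3}/T$.

For fixed $T$, the supremum on the remaining window is $O(N^{1/3})$ in $L^2$. For large $N$, that window contains a deadline at distance $o(N^{-1/3})$ from $l_y$, so the expected negative part of $M_N(y)$ is $o(N^{1/3})$. In particular, $|\mathbb EM_N(y)|\le CN^{1/3}$ uniformly in $y$.

*The local limit.* Suppose $c(0)<y<c(1)$, and put $x=l_y$. An observation falls in the window with probability $O(N^{-1/3})$, so the points in the window are asymptotically Poisson in total variation. Donsker's theorem and $h_y''(x)=-g(x)c'(x)$ give

$$
N^{-1/3}\big[D_y(x+sN^{-1/3})-D_y(x)\big]\ \Rightarrow\ \sqrt{p(x)}\,W(s)-g(x)c'(x)s^2/2
$$

on $[-T,T]$. The rescaled gaps in $\mathcal L$ vanish, so restriction to $\mathcal L$ does not affect the limiting maximum. The localization bounds and Brownian scaling yield

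$$
N^{-1/3}\,\mathbb EM_N(y)\to\mathfrak m\Big(\frac{p(x)^2}{g(x)c'(x)}\Big)^{1/3}.
$$

If $y\notin[c(0),c(1)]$, then $l_y\in\{0,1\}\subseteq\mathcal L$. The rescaled drift away from $l_y$ has slope tending to $-\infty$, and the limit is zero.

Apply dominated convergence in (A.13), and substitute $dy=c'(x)\,dx$. The resulting coefficient is $\mathfrak m\mathcal J$. Together with Sections A.3 and A.4, this proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

The function $\Psi_t$ is convex and nondecreasing. Thus, for some $\mu_l\ge0$ determined by the past,

$$
c_t(x)=\text{constant}+\sum_{l\in\mathcal L}\mu_l\mathbf 1\{x>l\}.
$$

An option has deficit $a=n\,\mathbb Eu_X$. Since $\mathbb Eu_Z=0$, Algorithm 2 maximizes $v-\langle\mu,a\rangle$. Comparison with any selection rule that has nonpositive expected deficit gives

$$
\mathbb E[v_t-\langle\mu,a_t\rangle\mid\text{past}]\ge\Phi^*. \tag{B.1}
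$$

By convexity, $\Psi_t(D_{t-1})\le\mathbb Ec_t(Z)=\Psi_{t-1}(D_{t-1})$. A second use of convexity, with $n\in[0,1]$, gives

$$
\Psi_t(D_{t-1}+a)\le n\,\mathbb Ec_t(X)+(1-n)\,\mathbb Ec_t(Z)
=\Psi_{t-1}(D_{t-1})+\langle\mu,a\rangle. \tag{B.2}
$$

Sum (B.1) and (B.2) over $t$. Because $\Psi_N=\Lambda\operatorname{viol}$ and $\Psi_0(0)=\Lambda\kappa_N$, the loss is at most $\Lambda\kappa_N$.

Conversely, give consumer $t$ a single option with gain zero, $n=1$, and delivery time $Z_t$. Then $\Phi^*=0$, and every policy loses exactly $\Lambda\kappa_N$.

Finally, Massart (1990) proves that the empirical distribution function of $N$ i.i.d. observations differs from its mean by more than $s/N$ in supremum norm with probability at most $2e^{-2s^2/N}$. Integrating over $s>0$ gives $\kappa_N\le\sqrt{\pi N/2}$. ∎
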